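# On the uncapacitated plant location problem: facets with arbitrary coefficients and the case of 4 destinations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Cho, Johnson, Padberg and Rao [2] studied the uncapacitated plant location problem (PLP) as a node-packing problem and found all its facets for 3 plants. Cho, Padberg and Rao [3] then proved two characterizations. The non-trivial facets with 0-1 coefficients correspond to the maximal pd-adjacency matrices [3, theorem 3.4]. For 3 destinations, the non-trivial facets form one explicit family [3, theorem 5.1].

Further facets are due to Guignard [7], Cornuéjols and Thizy [4], Cánovas, Landete and Marín [1], and Galli, Letchford and Miller [6]. These papers construct or characterize particular classes, some with coefficients other than 0 and 1. For many plants or many destinations, we know of no complete list beyond the two cases above. They are also the cases cited in the recent work of Lee [9].

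This leaves three questions:

1) Which inequalities with arbitrary coefficients are facets?

2) For a fixed number $d$ of destinations, do finitely many patterns of coefficients give all facets, and how large can the coefficients be?

3) What are the facets for 4 destinations?

In section 2, we attach a set function, the *profile*, to an inequality and use it to compute the dimension of its face. Theorem 3.1 then answers question 1 for all non-trivial facets. Unlike the 0-1 criterion of [3], it involves a linear system, but this system has at most $2^d$ unknowns for any number of plants.

Theorem 3.2 describes the polytope, for all numbers of plants at once, by finitely many *extreme* profiles. In section 4, we show that the largest ratio of two positive coefficients of a facet is $2^{2^{d+O(\log d)}}$. Together these answer question 2.

Section 5 settles question 3 for any number of plants. The non-trivial facets fall into twelve explicit classes, the first of which is the family of [3, theorem 5.1]. All of them can be written with integer left-hand coefficients at most 8.

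Treating a solution as a family of sets, each served by one plant, is classical; see [8]. Obtaining facets by adjoining plants goes back to the replicating theorem of [3] and the facility augmentation of [6], which are the closest antecedents of section 3. The facts on regular subdivisions that we use are standard [5].

Let $P=\{1,\dots,p\}$ and $D=\{1,\dots,d\}$. As in [3], $L_I^{pd}$ is the convex hull of the 0-1 solutions of
$$\sum_{i\in P}x_{ij}\le 1\quad(j\in D),\qquad x_{ij}+y_i\le 1\quad(i\in P,\ j\in D),\tag{1.1}$$
where $y_i=1$ means that plant $i$ is closed. Its dimension is $p(d+1)$. A facet is *trivial* if it is defined by (1.1) or by a non-negativity constraint.

## 2. Profiles and the dimension of a face

We write an inequality $\pi x+\mu y\le\pi_0$ as
$$\sum_{i\in P}\Big(\sum_{j\in D}\pi_{ij}x_{ij}-\mu_i(1-y_i)\Big)\le\gamma,\qquad \gamma=\pi_0-\sum_{i\in P}\mu_i.\tag{2.1}$$
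Subsets of $D$ are identified with vertices of the cube $[0,1]^D$. The *row* of plant $i$ is the affine function
$$\ell_i(T)=\sum_{j\in T}\pi_{ij}-\mu_i.$$
At a vertex of $L_I^{pd}$ the open plants serve disjoint, possibly empty, sets $T_i$. The left side of (2.1) is then the sum of $\ell_i(T_i)$ over the open plants.

We call (2.1) *normal* if $\gamma=1$ and $0\le\pi_{ij}\le\mu_i$ for all $i,j$.

**Lemma 2.1.** *A facet is non-trivial if and only if it is defined by a normal inequality.*

*Proof:* Let (2.1) define a non-trivial facet. Each variable equals 1 at some vertex of the facet, and lowering it preserves feasibility. Hence $\pi,\mu\ge0$.

Each destination $j$ is unserved at some vertex of the facet. Serving it from plant $i$, opened if necessary, adds at least $\pi_{ij}-\mu_i$ to the left side. Hence $\pi_{ij}\le\mu_i$.

Closing all plants shows that $\gamma\ge0$. If $\gamma=0$, then $\ell_i(D)\le0$ for all $i$. In that case (2.1) follows from $0\le x_{ij}\le 1-y_i$, and the facet is trivial. So we can scale to $\gamma=1$.

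Conversely, no positive multiple of a trivial constraint is normal. Δ

**Definition.** The *profile* of a normal inequality is
$$g(T)=\max\{0,\ell_1(T),\dots,\ell_p(T)\}.$$
It vanishes when $|T|\le1$. The *weight* of a partition of $D$ is the sum of $g$ over its blocks.

**Lemma 2.2.** *The maximum over $L_I^{pd}$ of the left side of a normal inequality is the largest weight of a partition.*

*Proof:* Given a vertex, take the non-empty sets $T_i$ and the singletons of the unserved destinations. This partition has weight at least the left side.

Given a partition, assign each block with $g(T)>0$ to a plant attaining $g(T)$. A plant that receives several blocks serves their union. Nothing is lost, because for disjoint sets
$$\ell_i(T\cup T')=\ell_i(T)+\ell_i(T')+\mu_i.\tag{2.2}$$
Δ

Suppose that the largest weight is 1. Partitions of weight 1 are *tight*. The empty set and the blocks of tight partitions are *active*. A *contact* of plant $i$ is an active set $T$ with $\ell_i(T)=g(T)$. Let $r_i$ be the largest number of affinely independent contacts of $i$.

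Let $H$ be the vector space of real functions $h$ on the active sets such that

- (H1) $h(T)=0$ whenever $g(T)=0$;
- (H2) $h$ has the same sum on all tight partitions;
- (H3) on the contacts of each plant, $h$ agrees with an affine function.

The restriction of $g$ is a non-zero element of $H$.

**Theorem 2.1.** *If a normal inequality has largest weight 1, then the face $F$ that it defines satisfies*
$$\dim F=\sum_{i\in P}r_i-\dim H.$$

*Proof:* Let $Z$ be the space of tuples $(\ell'_1,\dots,\ell'_p,\gamma')$, with each $\ell_i'$ affine, such that $\sum_{i\text{ open}}\ell'_i(T_i)=\gamma'$ at every vertex of $F$. These are the equations valid on $F$, so $\dim Z=p(d+1)-\dim F$.

A non-zero row has $\mu_i>0$. By (2.2), it cannot attain $g$ on two blocks of one tight partition, since merging them would give weight above 1. So take any tight partition, and choose for each block with $g(T)>0$ any plant attaining $g(T)$. The chosen plants are distinct. Opening just these plants, each serving its block, gives a vertex of $F$.

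Fix a tuple in $Z$, and let $T$ be a contact of $i$. Choose a tight partition having $T$ as a block, or any tight partition if $T=\emptyset$.

*Case 1.* $g(T)>0$. Varying the plant chosen for $T$ shows that $\ell'_i(T)$ is the same for all plants having contact $T$. Call this value $h(T)$.

*Case 2.* $g(T)=0$. Plant $i$ is not among the chosen plants. This is clear if its row is zero. Otherwise $T\ne\emptyset$, and $i$ attains $g$ on no other block. Opening $i$ to serve $T$ gives another vertex of $F$, so $\ell'_i(T)=0$.

Put $h(T)=0$ on all active sets with $g(T)=0$. Then $h\in H$, its common sum is $\gamma'$, and each $\ell_i'$ agrees with $h$ on the contacts of $i$.

Conversely, take $h\in H$ with common sum $\gamma'$, and any affine functions $\ell'_i$ agreeing with $h$ on the contacts of $i$. At a vertex of $F$, the partition formed in lemma 2.2 is tight, and $\ell_i(T_i)=g(T_i)$ for every open plant. Thus each $T_i$ is a contact of $i$. By (H1) and (H2), $\sum_{i\text{ open}}\ell'_i(T_i)=\gamma'$.

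We have therefore defined a linear map from $Z$ onto $H$. Its kernel consists of the tuples with $\gamma'=0$ in which each $\ell_i'$ vanishes on the contacts of $i$. Hence $\dim Z=\dim H+\sum_i(d+1-r_i)$. Δ

**Remark 2.1.** For a non-trivial facet every singleton is active, because each destination is unserved at some vertex of the facet.

## 3. Facets of (PLP) with arbitrary coefficients

**Theorem 3.1.** *An inequality defines a non-trivial facet of $L_I^{pd}$ if and only if a positive multiple of it is normal and satisfies the following:*

1) *the largest weight of a partition is 1;*
2) *every plant has $d+1$ affinely independent contacts;*
3) *$H$ consists of the multiples of $g$.*

*Proof:* By lemmas 2.1 and 2.2, normality and 1) are necessary. Given these, we have $r_i\le d+1$ and $\dim H\ge1$. By theorem 2.1, $\dim F=p(d+1)-1$ exactly when all these bounds are attained. Δ

**Remark 3.1.** The conditions depend only on the set of distinct rows. So a plant of any non-trivial facet may be replicated, and a repeated plant may be deleted, with $\gamma$ unchanged. Compare [3, theorem 3.3] and [6].

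We now turn the criterion into a description that does not depend on $p$. Let $g$ be a function on the subsets of $D$. A *cell* of $g$ is an affine function $\ell\le g$ whose equality set
$$E(\ell)=\{T:\ell(T)=g(T)\}$$
contains $d+1$ affinely independent sets.

We use the following facts [5, chapter 2]. The maximum of the cells is the lower convex envelope of $g$ on the cube. This envelope equals $\ell$ on $\operatorname{conv}E(\ell)$, and these polytopes subdivide the cube. In particular there are at most $d!$ cells. Each vertex of the cube lies in some $E(\ell)$, and so do both ends of each edge.

**Definition.** A function $g\ge0$ is a *complete profile* if it vanishes on sets with at most one element, all partitions have weight at most 1, and every non-empty set is a block of a partition of weight 1.

For such a $g$, let $H_0(g)$ be the space of functions that vanish where $g$ does, sum to zero on each partition of weight 1, and are affine on each $E(\ell)$. We call $g$ *extreme* if $H_0(g)=\{0\}$.

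**Lemma 3.1.** *Let $g$ be a complete profile. An inequality (2.1) with $\gamma=1$ whose rows are cells of $g$ is normal and valid. If every cell occurs as a row, it is a facet exactly when $g$ is extreme.*

*Proof:* Split the block $T\cup\{j\}$ of a partition of weight 1 into $T$ and $\{j\}$. This shows that $g$ is monotone.

Let $\ell$ be a cell with coefficients $(\pi;\mu)$. Some $T\in E(\ell)$ contains $j$, so $\pi_j\ge g(T)-g(T\setminus\{j\})\ge0$. Also $\pi_j-\mu\le g(\{j\})=0$. Thus the inequality is normal, and it is valid by lemma 2.2.

If all cells occur, its profile is $g$ and all sets are active. Then $\dim H=1+\dim H_0(g)$, and theorem 3.1 applies. Δ

**Theorem 3.2.** *For each $d$ there are finitely many extreme profiles. For every $p$, the polytope $L_I^{pd}$ is described by the trivial constraints and the inequalities (2.1), with $\gamma=1$, whose rows are all cells of one extreme profile. If $p\ge d!$, no extreme profile can be omitted.*

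*Proof:* An extreme profile is determined by its zeros, its partitions of weight 1 and its sets $E(\ell)$. Indeed, two profiles sharing these data differ by an element of $H_0$. This proves finiteness.

The stated inequalities are valid by lemma 3.1. Now take a non-trivial facet in normal form, with rows $\ell_i$ and profile $g_0$. Let $K$ be the polytope of functions $g\ge g_0$ with $g(\emptyset)=0$ for which all partitions have weight at most 1.

Every $g\in K$ agrees with $g_0$ on the active sets. By remark 2.1, $g$ vanishes on singletons. By theorem 3.1, each $\ell_i$ is a cell of $g$.

Choose a vertex $g$ of $K$ maximizing $\sum_Tg(T)$. No single value of $g$ can be raised, so $g$ is complete. Let $h\in H_0(g)$. Its restriction to the active sets of the facet belongs to $H$ and has common sum zero. By theorem 3.1, this restriction is zero.

The function $h$ is affine on $E(\ell_i)$ and vanishes on $d+1$ affinely independent members of it. So it vanishes on all of $E(\ell_i)$. It also vanishes where $g=0$. Consequently $h(T)=0$ whenever $g(T)=g_0(T)$, and $g\pm\varepsilon h\in K$ for small $\varepsilon>0$. Since $g$ is a vertex, $h=0$. Thus $g$ is extreme.

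Finally, let $g$ be extreme and $p\ge d!$. Some inequality uses all cells of $g$, and it is a facet. If its rows are also cells of a complete profile $g'$, then $g\le g'$. Every non-empty set lies in a partition of $g$-weight 1, so $g'=g$. Δ

## 4. A family of facets with large coefficients

Let $\rho(d)$ be the largest ratio of two positive coefficients among the $\pi_{ij},\mu_i$ of a non-trivial facet, taken over all $p$. Theorem 5.1 of [3] gives $\rho(3)=2$. We determine the growth of $\rho$.

Let $d=2k$ with $k\ge3$. Consider functions $g\ge0$ that equal 0 on sets with fewer than $k$ elements, equal 1 on sets with more than $k$ elements, and satisfy $g(T)+g(D\setminus T)=1$. These are complete profiles. Any $h\in H_0(g)$ satisfies $h(T)+h(D\setminus T)=0$, and so vanishes outside the $k$-sets. We write $A+j$ for $A\cup\{j\}$.

**Lemma 4.1.** *Let $g$ be as above. Suppose that $|A|=k-1$, $J\subseteq D\setminus A$, $|J|\ge2$ and $\sum_{j\in J}g(A+j)=1$. Then $\sum_{j\in J}h(A+j)=0$ for all $h\in H_0(g)$.*

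*Proof:* Consider the face of the cube formed by the sets $T$ with $A\subseteq T\subseteq A\cup J$. On it, the affine function $\sum_{j\in T\setminus A}g(A+j)$ is at most $g$. Equality holds at $A$, at $A\cup J$ and at each $A+j$.

At the barycentre of these sets, the convex envelope therefore equals the average of $g$ over them. A cell attaining the envelope there must equal $g$ at each of them. So $h$ is affine on these sets, and
$$\sum_{j\in J}h(A+j)=(|J|-1)h(A)+h(A\cup J)=0.\qquad Δ$$

**Construction.** Put $M=\binom{2k-4}{k-1}$. List the $(k-1)$-subsets of $D\setminus\{1,2,3,4\}$ as $B_1,\dots,B_M$, so that consecutive sets differ by one exchange. The revolving door order [10] does this.

Let $\xi_t=2^{t-1-M}$. Let $(u_t,w_t)$ be $(1,4)$ for odd $t$ and $(4,1)$ for even $t$. Define
$$g(B_t+u_t)=g(B_t+3)=\xi_t,\qquad g(B_t+2)=1-\xi_t,\qquad g(B_t+w_t)=1-2\xi_t.$$
These sets are distinct, and no two are complementary. Give their complements the values required by $g(T)+g(D\setminus T)=1$. Give each remaining complementary couple of $k$-sets the values 0 and 1, in either order.

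**Theorem 4.1.** *Let $d\ge6$, $k=\lfloor d/2\rfloor$ and $M=\binom{2k-4}{k-1}$. Then*
$$2^M\le\rho(d)\le\big((d+2)!\big)^{2^d+2}.$$
*In particular, $\log_2\log_2\rho(d)=d+O(\log d)$.*

*Proof:* A non-trivial facet remains a facet when destinations are added with zero coefficients [3, corollary 3.2]. For the lower bound we may thus assume that $d=2k$.

Let $g$ be the profile just constructed. Take $h\in H_0(g)$ and put $\eta_t=h(B_t+u_t)$. Apply lemma 4.1 with $A=B_t$ and $J=\{u_t,2\}$, $\{2,3\}$ and $\{u_t,3,w_t\}$ in turn. This gives
$$h(B_t+2)=-\eta_t,\qquad h(B_t+3)=\eta_t,\qquad h(B_t+w_t)=-2\eta_t.$$
Since $w_t=u_{t+1}$, the lemma also applies with $A=(B_t\cap B_{t+1})+w_t$ and $J$ the symmetric difference of $B_t$ and $B_{t+1}$. It gives $\eta_{t+1}=2\eta_t$.

Now $g(B_M+w_M)=0$ forces $\eta_M=0$, so all $\eta_t$ vanish. On the remaining couples $h$ vanishes because $g$ is 0 on one member. Hence $g$ is extreme, and its cells form a facet by lemma 3.1.

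Along the edge from $B_1$ to $B_1+1$, the function $g$ rises by $2^{-M}$. Along an edge from $B_M+w_M$ to a larger set, it rises by 1. Both numbers are therefore coefficients of this facet.

For the upper bound, take any non-trivial facet. Regard (H1)–(H3) as a homogeneous system in $h$ and its common sum, with at most $2^d+1$ unknowns. Condition (H3) is expressed by minimal affine dependencies. Each has at most $d+2$ terms, with integer coefficients of absolute value at most $(d+1)!$. So the absolute coefficients of every equation sum to at most $(d+2)!$.

The solution space is one-dimensional. By Cramer's rule, some positive multiple $\lambda g$ is integral on the active sets and bounded there by $N=((d+2)!)^{2^d}$.

Each $\lambda\ell_i$ interpolates these values on $d+1$ affinely independent contacts. By Cramer's rule again, its positive coefficients $\lambda\pi_{ij},\lambda\mu_i$ lie between $1/(d+1)!$ and $(d+1)!\,N$. The bound follows. Δ

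## 5. Non-trivial facets for the case of several plants and 4 destinations

Let $D=\{1,2,3,4\}$. We write sets as strings and put $\bar t=1-t$.

In a complete profile, each singleton lies in a partition of weight 1. The other three destinations contain at most one block of positive value. By monotonicity, $g=1$ on the triples and on $D$. Likewise, complementary pairs have values summing to 1. Conversely, these conditions make a non-negative function vanishing on $\emptyset$ and the singletons a complete profile.

The complete profiles are thus the functions $g_v$, for $v=(a,b,c)\in[0,1]^3$, with
$$g(34)=a,\quad g(24)=b,\quad g(23)=c,\quad g(12)=\bar a,\quad g(13)=\bar b,\quad g(14)=\bar c.$$
Number the destinations so that 34 has the least value, and 24 has the least value among 13, 14, 23, 24. Then $v$ lies in the tetrahedron
$$\Theta:\quad 0\le a\le b\le c\le 1-b.$$
Put
$$\alpha_1=3a,\qquad\alpha_2=a+2b,\qquad\alpha_3=a+2c,\qquad\alpha_4=2b+2c-a.$$
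The six planes $\alpha_t=1$ $(t=1,\dots,4)$, $2c=1$ and $c=a+b$ cut $\Theta$ into closed three-dimensional polytopes, called *chambers*.

Table 2 in the appendix lists 38 rows. Each is an affine function of $v$, and each has a *range* in $\Theta$.

**Lemma 5.1.** *Let $v$ lie in a chamber $C$. Every row of table 2 whose range contains $v$ is a cell of $g_v$. Every cell of $g_v$ is given by a row whose range contains $C$.*

*Proof:* See the appendix.

**Lemma 5.2.** *For $v\in\Theta$, the profile $g_v$ is extreme if and only if $v$ is a vertex of a chamber.*

*Proof:* (⇒) Suppose that $v$ is the midpoint of distinct points $v',v''$ of a chamber. Each cell of $g_v$ is $r(v)$ for a row $r$ with $r(v')\le g_{v'}$ and $r(v'')\le g_{v''}$. By averaging, both inequalities are equalities on $E(r(v))$. So $h=g_{v'}-g_v$ is affine there.

Averaging also shows that $h$ vanishes where $g_v$ does, and sums to zero on partitions of weight 1. Hence $0\ne h\in H_0(g_v)$.

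(⇐) Let $v$ be a vertex of a chamber, and let $h\in H_0(g_v)$. Then $h$ vanishes except on pairs, and takes opposite values on complementary pairs. So $g_v+h=g_{v'}$ for some $v'\in\mathbb R^3$, where $g_{v'}$ is defined by the same formulas.

Let $r$ be a row whose range contains $v$. The function $g_{v'}$ is affine on $E(r(v))$. This affine function is $r(v')$, since both agree on the five independent sets listed for $r$. Therefore two rows that are in range and coincide at $v$ also coincide at $v'$.

Consider the four bounding planes of $\Theta$ and the six cutting planes. For each of them, the two rows below are in range at all its points in $\Theta$, and coincide only on that plane.

| plane | rows | plane | rows |
|---|---|---|---|
| $a=0$ | 0, 14 | $\alpha_1=1$ | 14, 15 |
| $a=b$ | 4, 5 | $\alpha_2=1$ | 18, 19 |
| $b=c$ | 8, 11 | $\alpha_3=1$ | 22, 24 |
| $b+c=1$ | 2, 3 | $\alpha_4=1$ | 27, 28 |
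| $2c=1$ | 10, 13 | $c=a+b$ | 33, 35 |

So $v'$ lies on each of these planes that passes through $v$. Since $v$ is a vertex, $v'=v$ and $h=0$. Δ

Table 1 lists twelve points of $\Theta$. For each, it gives the cells of $\gamma g_v$, obtained by substitution in table 2 and written $(\pi_1\pi_2\pi_3\pi_4;\mu)$. Each class consists of the rows shown, their images under the group generated by the stated permutations, and the zero row.

**Table 1.**

| class | $(a,b,c)$ | $\gamma$ | permute | rows |
|---|---|---|---|---|
| I | (0, 0, 1) | 2 | 1, 2, 3 | (2200;2) (1110;1) |
| II | (0, 0, 0) | 3 | 2, 3, 4 | (0333;6) (3300;3) (2111;2) |
| III | (0, 0, 1/2) | 4 | 2↔3 | (0442;6) (4022;4) (4040;4) (3112;3) (2220;2) (2002;2) |
| IV | (0, 1/4, 1/4) | 4 | 3↔4 | (0433;6) (4013;4) (4400;4) (3301;3) (3103;3) (2211;2) (1101;1) |
| V | (0, 1/2, 1/2) | 2 | 1↔2, 3↔4 | (0211;2) (2200;2) (1101;1) |
| VI | (1/5, 1/5, 2/5) | 5 | 2↔3 | (0443;6) (4023;4) (4041;4) (4410;4) (3320;3) (3113;3) (2221;2) (1111;1) |
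| VII | (1/4, 1/4, 1/2) | 8 | 2↔3 | (0664;8) (6044;6) (6062;6) (6620;6) (4440;4) (4224;4) (2442;4) (3332;3) (2222;2) |
| VIII | (1/3, 1/3, 1/3) | 3 | 2, 3, 4 | (0222;3) (2210;2) (1111;1) |
| IX | (1/3, 1/3, 1/2) | 6 | 2↔3 | (0443;5) (4033;4) (4042;4) (4420;4) (3330;3) (3213;3) (1332;3) (2222;2) |
| X | (1/3, 1/3, 2/3) | 6 | 1, 2, 3 | (4402;4) (4420;4) (3330;3) (2222;2) |
| XI | (1/3, 1/2, 1/2) | 6 | 1↔2, 3↔4 | (0433;4) (4402;4) (3303;3) (3132;3) (2222;2) |
| XII | (1/2, 1/2, 1/2) | 6 | 1, 2, 3, 4 | (0333;3) (2222;2) |

**Lemma 5.3.** *The vertices of the chambers are the twelve points of table 1. No two of their profiles differ only by a permutation of $D$.*

*Proof:* In the interior of $\Theta$ we have $\alpha_1<\alpha_2<\alpha_3<\alpha_4$. So an interior vertex would satisfy $2c=1$, $c=a+b$ and one equation $\alpha_t=1$. The first two equations give $\alpha_2=1-a<1<1+a=\alpha_3$, which excludes the third.

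On each bounding triangle, the cutting planes leave the following lines, apart from sides and corners. Intersecting these lines with each other and with the sides gives the vertices.

| triangle | lines | vertices |
|---|---|---|
| $a=0$ | $2c=1$, $2b+2c=1$ | I–V |
| $a=b$ | $3a=1$, $a+2c=1$, $2c=1$, $c=2a$ | I–III, VI–X, XII |
| $b=c$ | $3a=1$, $a+2b=1$, $4b-a=1$ | II, IV, V, VIII, XI, XII |
| $b+c=1$ | $3a=1$, $a+2b=1$ | I, V, X–XII |

The multiset of values on pairs distinguishes the profiles, except I from II and VIII from X. In I and X the three pairs of least value form a star. In II and VIII they form a triangle. Δ

Suppose that each plant is given a row from one class, and let $g=\gamma g_v$. A set $T$ is *reached* if $g(T)=0$ or some plant has $\ell_i(T)=g(T)$. A pair is *live* if both it and its complement are reached. The *usable* sets of plant $i$ are those with $\ell_i(T)=g(T)$, excluding pairs that are not live.

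**Theorem 5.1.** *Let $d=4$ and $p\ge1$. An inequality $\pi x+\mu y\le\pi_0$ defines a non-trivial facet of $L_I^{p4}$ if and only if, after positive scaling and a permutation of the destinations, all its rows belong to one class of table 1, $\pi_0=\gamma+\sum_i\mu_i$, and the following hold:*

i) *all four triples are reached;*

ii) *every plant with a non-zero row has five affinely independent usable sets;*

iii) *there is no non-zero function $h$, supported on the live pairs, that vanishes where $g$ does, takes opposite values on complementary pairs, and is affine on the usable sets of each plant.*

*Every inequality whose rows come from one class, with this $\pi_0$, is valid. For $p\ge12$, no class can be omitted from the description of $L_I^{p4}$.*

*Proof:* By lemmas 5.1–5.3, table 1 lists the extreme profiles up to permutation, together with their cells. By theorem 3.2, every non-trivial facet takes its rows from one class. Validity follows from lemma 3.1.

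Consider an inequality with rows from one class. If it is a facet, every singleton is active by remark 2.1. Its own profile then equals $\gamma$ on a subset of each triple, and hence on each triple. So i) is necessary.

Assume i). The tight partitions of the inequality are those of $g$ whose blocks are all reached. The active sets are therefore $\emptyset$, the singletons, the live pairs, the triples and $D$. The contacts are the usable sets.

A zero row has $\emptyset$ and the singletons as contacts, so ii) is condition 2) of theorem 3.1. The elements of $H$ with common sum zero are the functions described in iii). So iii) is condition 3).

Each class has at most 12 non-zero rows, and using all of them gives a facet. The zero row may be left out, since (H1) already implies its condition (H3). As in the last part of the proof of theorem 3.2, this facet belongs to no other extreme profile. Δ

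Condition iii) is a system in at most three unknowns.

**Corollary 5.1.** *Every non-trivial facet of $L_I^{p4}$ can be written with $\pi_{ij},\mu_i\in\{0,1,\dots,8\}$. For $p\ge12$, the bound 8 cannot be lowered.*

*Proof:* The bound is read from table 1. The facet using all rows of class VII contains both 3 and 8 as coefficients. Δ

**Remark 5.1.** Class I gives the facets of [3, theorem 5.1]. Class XII contains those of [3, theorem 4.3] with $m=4$.

For an example from class VI, take six plants with rows
$$(0443;6),\ (4023;4),\ (4401;4),\ (4140;4),\ (2221;2),\ (3113;3)$$
and $\pi_0=28$. All triples and pairs are reached, so i) and ii) hold. In iii), the fifth row forces $h(24)=h(34)=-2h(23)$, and the sixth forces $h(23)=h(24)+h(34)$. Hence $h=0$, and the inequality is a facet of $L_I^{6,4}$.

## Appendix: The cells for 4 destinations

Put $m=(2-a-b-c)/3$ and $n=(2-a-b-c)/2$. In row 1, $\mu=2-a-b-c$. In every other row, $\mu=\pi_j$ for any singleton $j$ among its five sets. An empty range means all of $\Theta$.

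**Table 2.**

| no. | $(\pi_1,\pi_2,\pi_3,\pi_4)$ | five sets | range |
|---|---|---|---|
| 0 | $(0,0,0,0)$ | ∅, 1, 2, 3, 4 | |
| 1 | $(0,\bar a,\bar b,\bar c)$ | 23, 24, 34, 234, D | |
| 2 | $(\bar a,0,c,\bar c)$ | 1, 14, 34, 134, D | |
| 3 | $(\bar a,0,\bar b,b)$ | 1, 13, 34, 134, D | |
| 4 | $(\bar a,\bar a,0,a)$ | 1, 2, 12, 124, D | |
| 5 | $(\bar b,\bar b,0,b)$ | 1, 2, 24, 124, D | |
| 6 | $(\bar b,c,0,\bar c)$ | 1, 14, 24, 124, D | |
| 7 | $(\bar a,\bar a,a,0)$ | 1, 2, 12, 123, D | |
| 8 | $(\bar b,b,\bar b,0)$ | 1, 3, 13, 123, D | |
| 9 | $(\bar b,b-a,\bar b,a)$ | 1, 3, 13, 34, D | |
| 10 | $(\bar c,\bar c,c,0)$ | 1, 2, 23, 123, D | $2c\le1$ |
| 11 | $(\bar c,c,\bar c,0)$ | 1, 3, 23, 123, D | $2c\le1$ |
| 12 | $(\bar c,c,c,0)$ | 2, 3, 23, 123, D | $2c\ge1$ |
| 13 | $(1/2,1/2,1/2,0)$ | 1, 2, 3, 123, D | $2c\ge1$ |
| 14 | $(a,a,a,a)$ | 1, 2, 3, 4, 34 | $\alpha_1\le1$ |
| 15 | $(1/3,1/3,1/3,1/3)$ | 1, 2, 3, 4, D | $\alpha_1\ge1$ |
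| 16 | $(1-2a,a,a,a)$ | 2, 3, 4, 34, D | $\alpha_1\ge1$ |
| 17 | $(a,1-2a,a,a)$ | 1, 3, 4, 34, D | $\alpha_1\ge1$ |
| 18 | $(b,b,a,b)$ | 1, 2, 4, 24, 34 | $\alpha_2\le1$ |
| 19 | $(b,b,1-2b,b)$ | 1, 2, 4, 24, D | $\alpha_2\ge1$ |
| 20 | $(\bar b-a,b,a,b)$ | 2, 4, 24, 34, D | $\alpha_2\ge1$ |
| 21 | $(\bar a/2,\bar a/2,a,\bar a/2)$ | 1, 2, 4, 34, D | $\alpha_1\le1\le\alpha_2$ |
| 22 | $(c,c,c,a)$ | 1, 2, 3, 23, 34 | $\alpha_3\le1$ |
| 23 | $(\bar c-a,c,\bar c-a,a)$ | 1, 3, 23, 34, D | $\alpha_3\le1$ |
| 24 | $(\bar c-a,c,c,a)$ | 2, 3, 23, 34, D | $\alpha_3\ge1$ |
| 25 | $(c,c,c,1-2c)$ | 1, 2, 3, 23, D | $2c\le1\le\alpha_3$ |
| 26 | $(\bar a/2,\bar a/2,\bar a/2,a)$ | 1, 2, 3, 34, D | $\alpha_1\le1\le\alpha_3$ |
| 27 | $(b+c-a,b+c-a,c,b)$ | 1, 2, 23, 24, 34 | $\alpha_4\le1$ |
| 28 | $(\bar c-b,\bar c-b,c,b)$ | 1, 2, 23, 24, D | $\alpha_4\le1$ |
| 29 | $(m,\bar a-m,\bar b-m,\bar c-m)$ | 1, 23, 24, 34, D | $\alpha_4\le1$ |
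| 30 | $(\bar c-b,b+c-a,c,b)$ | 2, 23, 24, 34, D | $\alpha_4\ge1$ |
| 31 | $(\bar a/2,\bar a/2,c,\bar c-\bar a/2)$ | 1, 2, 23, 34, D | $\alpha_3\le1\le\alpha_4$ |
| 32 | $(\bar a/2,\bar a/2,\bar b-\bar a/2,b)$ | 1, 2, 24, 34, D | $\alpha_2\le1\le\alpha_4$ |
| 33 | $(\bar c,b,a,\bar c)$ | 1, 4, 14, 24, 34 | $c\ge a+b$ |
| 34 | $(n,n+b-\bar c,n+a-\bar c,\bar c)$ | 1, 14, 24, 34, D | $c\ge a+b$ |
| 35 | $(\bar c,b,c-b,\bar c)$ | 1, 4, 14, 24, D | $c\le a+b$ |
| 36 | $(\bar c,c-a,a,\bar c)$ | 1, 4, 14, 34, D | $c\le a+b$ |
| 37 | $(\bar b-a,b,a,\bar b-a)$ | 1, 4, 24, 34, D | $c\le a+b,\ \alpha_2\le1$ |

*Proof of lemma 5.1:*

*Step 1. The rows are cells.* For every $v\in\mathbb R^3$, each row is the unique affine function equal to $g_v$ on its five sets. To have $\ell\le g_v$, it suffices that
$$0\le\pi_j\le\mu,\qquad \pi_j+\pi_k-\mu\le g_v(jk),\qquad \ell(D)\le1.\tag{A.1}$$
On substitution, each of these follows from the row's range and from $0\le a\le b\le c\le\bar b\le\bar a$ and $b\le\bar c\le\bar b$. Two observations shorten the check.

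- If $\pi_j=\mu$, the condition on $jk$ reads $\pi_k\le g_v(jk)$.
- If $\ell(D)\le1$, $\mu\ge0$ and a pair $e$ is among the five sets, then its complement needs no check, since $\ell(D\setminus e)=\ell(D)-\mu-g_v(e)\le1-g_v(e)$.

In rows 29 and 34, for instance, the second observation disposes of all pairs. In row 29 we have $\pi_4\le\pi_3\le\pi_2$. The condition $\pi_2\le\mu$ is $\alpha_4\le1$, and $3\pi_4=1+a+b-2c\ge0$ because $2c\le\alpha_4$. In row 34 we have $0\le\pi_3\le\pi_2=(b+c-a)/2\le\mu$ on all of $\Theta$, and $\pi_4\le\mu$ is $c\ge a+b$.

*Step 2. Volumes.* Measure volume so that the cube has volume $4!=24$. The five sets of a row span a simplex whose volume is a positive integer, namely the absolute determinant of the interpolation system.

At $v=(0,0,1)$ the interpolated values are integers. There, rows 13, 21, 26, 31, 32 and 34 have an entry $1/2$, and rows 15 and 29 have an entry $1/3$. By Cramer's rule their simplices have volume at least 2 and at least 3, respectively. We count every other simplex as 1.

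Fix a chamber $C$, and add these lower bounds over the rows whose range contains $C$. In its interior:

- Rows 0–9 contribute 10.
- Rows 10–13 and 25 contribute 3 if $\alpha_3>1$. If $\alpha_3<1$, then $2c<1$ and they contribute 2.
- Rows 33–37 contribute 3 if $\alpha_2<1$. If $\alpha_2>1$, then $c<a+b$ and they contribute 2.

The other rows, and the totals, are as follows.

| position of $C$ | other rows | total |
|---|---|---|
| $1<\alpha_1$ | 15, 16, 17, 19, 20, 24, 30 | 10+3+2+9 |
| $\alpha_1<1<\alpha_2$ | 14, 19, 20, 21, 24, 26, 30 | 10+3+2+9 |
| $\alpha_2<1<\alpha_3$ | 14, 18, 24, 26, 30, 32 | 10+3+3+8 |
| $\alpha_3<1<\alpha_4$ | 14, 18, 22, 23, 30, 31, 32 | 10+2+3+9 |
| $\alpha_4<1$ | 14, 18, 22, 23, 27, 28, 29 | 10+2+3+9 |

The total is 24 in every case.

*Step 3. There are no other cells.* The rows are distinct affine functions of $v$, so at some point of $C$ they give distinct cells. Their simplices therefore have disjoint interiors. By step 2 they cover the cube.

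These simplices depend only on $C$. For every $v\in C$, the convex envelope of $g_v$ equals the corresponding row on each simplex. Any cell of $g_v$ equals the envelope on a set with non-empty interior, so it is one of these rows. Δ
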